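# Demixing Sines and Random Spikes with Weight $1/\sqrt N$: The Critical Fraction of Working Sensors Is of Order $1/\sqrt L$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many faulty sensors can be tolerated by the convex program that separates a line spectrum from row-sparse outliers. The $N$ sensors fail independently, and the outlier rows have independent uniformly random directions. The number $L$ of snapshots is fixed and sufficiently large, and $N\to\infty$. For the customary weight $\lambda=1/\sqrt N$, the existing guarantee allows $O(N/\log N)$ faults. We show that the program fails for every signal if the fraction of working sensors is below $1/(4\sqrt L)$. A fraction $1/\sqrt L$ suffices for the exact recovery of up to $\kappa(L)N/\log N$ separated lines with independent symmetric amplitudes. This weight turns out to be critical. For a smaller multiple of $1/\sqrt N$, the required fraction is exponentially small in $L$, and we find the exponent. For a larger multiple, it tends to an explicit positive constant.

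## 1. Introduction

Line spectral estimation asks for the frequencies of a few sinusoids, given finitely many samples of their sum. If the frequencies are separated, Total Variation (TV) norm minimization finds them without a grid [3, 4, 5]. In an array, each sample comes from a sensor, and observing the array over time gives Multiple Measurement Vectors (MMVs). A faulty sensor then corrupts a whole row of the data matrix.

For one snapshot, Fernandez-Granda, Tang, Wang and Zheng [2] added an $\ell_1$ penalty of weight $\lambda=1/\sqrt N$ to the TV norm. They proved that $K$ sines and $s$ random spikes are demixed when $K,s\lesssim N/\log^2N$. Maskan, Daei and Kahaei [1] treated $L$ snapshots with the same weight, using a vector Hoeffding inequality from [6]. Their guarantee, with failure probability $\epsilon$, requires
$$K,\ s\ \lesssim\ N\Big(\log\frac N\epsilon\Big)^{-1}\Big(1+\frac1L\log\frac{\sqrt LN^3}{\epsilon}\Big)^{-1}.\tag{1}$$
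The fraction of faults covered by (1) thus tends to zero, however many snapshots are taken. Their experiments show that snapshots raise the number of correctable spikes, with diminishing returns.

Constant fractions of errors are known to be correctable in other settings. These include Gaussian measurement models [7, 11], on-grid models with a weight that is smaller by a factor $\sqrt{\log N}$ [8, 9], and Hankel matrix completion [10]. To our knowledge, the largest fraction tolerated by the program of [1] has not been determined as a function of $L$.

In this work, that fraction is shown to be $1-\Theta(1/\sqrt L)$, for uniformly random outlier directions, large fixed $L$, and $N\to\infty$. The converse holds for every signal. The matching guarantee uses the separation assumed in [1] and allows order $N/\log N$ lines with random amplitudes. We also treat every other constant multiple of $1/\sqrt N$.

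The rate comes from the dual polynomial. When few sensors work, Parseval's identity forces its norm to be almost constant. However, the power spectrum of the outliers fluctuates by about $1/\sqrt L$, and the working sensors have to cancel this fluctuation. We construct coefficients that do so.

Several earlier ideas enter the proof. Cancelling autocorrelations summed over channels is the principle behind complementary sequences [14]. Lowering peaks with a few free coefficients is known as tone reservation; see [12] for its dual form. Our rounding step combines truncation, as in [13], with chaining over sparse approximations, as in [15], and uses a theorem of Reis and Rothvoss [16].

Section 2 gives the model and Section 3 states the results. Section 4 describes the dual problem. The two theorems are proved in Sections 5 and 6. Section 7 concludes, and Section 8 proves the technical lemmas.

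**Notation.** We write $e(x)=e^{i2\pi x}$ and $x_+=\max(x,0)$. The $j$th row of a matrix $q$ is $q_j$, and $q_\Omega$ is $q$ with the rows outside $\Omega$ set to zero. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|q\|_{1,2}=\sum_j\|q_j\|$, and $\langle q,H\rangle=\operatorname{Re}\operatorname{tr}(qH^*)$. If $q$ has $N$ rows, we put
$$\hat q(f)=N^{-1/2}\sum_jq_je(-jf),\qquad\text{so that}\qquad\int_0^1\|\hat q\|^2=\|q\|^2/N.$$
The letters $C,c$ denote positive absolute constants. The term $o(1)$ and "with high probability" (w.h.p.) refer to a growing number of sensors, with the other model parameters fixed.

## 2. Problem Formulation

As in the proof in [1], we take $N=2m+1$ and index the sensors by $|j|\le m$. The spectrum is $G=\sum_{k=1}^Ka_k\delta_{f_k}$, where $a_k\in\mathbb C^{1\times L}$ is nonzero. Put $h_k=a_k/\|a_k\|$ and $T=\{f_1,\dots,f_K\}$. The data are
$$Y=\mathcal FG+Z,\qquad(\mathcal F\mu)_j=\int e(jf)\,d\mu(f).$$

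Let $\xi_j$ be independent Bernoulli variables with mean $p$. Sensor $j$ works if $\xi_j=1$. The set of faulty sensors is $\Omega=\{j:\xi_j=0\}$, so $s=(1-p)N$ in the notation of (1).

The outlier rows are $Z_j=(1-\xi_j)z_jr_j$. The sizes $z_j>0$ are arbitrary, and the unit rows $r_j$ are independent of $\xi$. We use two models for these directions.

* **(P)** The moduli $|r_{jl}|$ are arbitrary and fixed. The phases are i.i.d. and uniform.
* **(U)** The rows $r_j$ are i.i.d. and uniform on the unit sphere of $\mathbb C^L$.

Model (P) is the random-phase assumption in the theorem of [1]. Model (U) describes white Gaussian outliers, and it is the setting of the Hoeffding inequality used in the proof in [1]. It is a mixture of models of type (P).

## 3. Total Variation Norm Minimization

The program of [1] is
$$\min_{\tilde G,\tilde Z}\ \|\tilde G\|_{\rm gTV}+\lambda\|\tilde Z\|_{1,2}\quad\text{s.t.}\quad Y=\mathcal F\tilde G+\tilde Z,\tag{2}$$
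where $\|\cdot\|_{\rm gTV}$ is the total variation of a $\mathbb C^L$-valued measure. We write
$$\lambda=\frac1{\tau\sqrt N},$$
so that [1, 2] use $\tau=1$. Let $\chi$ be the norm of a $\mathcal{CN}(0,I_L/L)$ vector, and let $I(t)=t-1-\log t$.

**Theorem 1.** *Fix $L\ge1$, $\tau>0$ and $p\in(0,1)$, and assume (P) or (U). Suppose that*
$$p^2<\mathbb E\big(\sqrt{1-p}\,\chi-\tau\big)_+^2\qquad\text{or}\qquad p<1-\tau^2.\tag{3}$$
*Then w.h.p. there is no spectrum $G$, including $G=0$, for which $(G,Z)$ solves (2) with $Y=\mathcal FG+Z$.*

**Definition 1.** A spectrum is *$\kappa$-admissible* if $T$ is deterministic, its wrap-around separation is at least $2.52/(N-1)$, and one of the following holds:

* $K\le\kappa N/\log N$, and the $h_k$ are independent with symmetric distributions;
* $K\le\kappa\sqrt N$, and the $h_k$ are arbitrary.

**Theorem 2.** *Assume (U) and fix $\tau>0$. For a suitable absolute constant $C$, define $p_\pm$ as follows.*

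| weight | $p_-$ | $p_+$ |
|---|---|---|
| $\tau=1$ | $\dfrac1{4\sqrt L}$ | $\dfrac1{\sqrt L}$ |
| $\tau>1$ | $L^{-2}e^{-LI(\tau^2)/2}$ | $L^{C}e^{-LI(\tau^2)/2}$ |
| $\tau<1$ | $1-\tau^2$ | $1-\tau^2+C\sqrt{\log L/L}$ |

*There is $L_0(\tau)$ such that, for each fixed $L\ge L_0(\tau)$, the following hold for some $\kappa=\kappa(L,\tau)>0$ and every fixed $p\in(0,1)$.*

1. *If $p<p_-$, the conclusion of Theorem 1 holds.*
2. *If $p\ge p_+$ and $G$ is $\kappa$-admissible, then w.h.p. $(G,Z)$ is the unique solution of (2).*

**Remark.** For $\tau=1$, large fixed $L$ and model (U), the bound on $s$ in (1) can therefore be raised to $(1-1/\sqrt L)N$. It cannot be raised beyond $(1-1/(4\sqrt L))N$. The range of $K$ does not shrink, since (1) allows only $O(LN/\log^2N)$ lines. Unlike (1), our statements are asymptotic in $N$, and we do not give practical values of $L_0$ or $\kappa$.

## 4. Dual Problem

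### 4.1. Conditions for failure and success

Define $\|H\|_{\mathcal A}=\min\{\|\mu\|_{\rm gTV}:\mathcal F\mu=H\}$ and
$$\Psi(H)=\langle r_\Omega,H\rangle-\|H_{\Omega^c}\|_{1,2}-\tau\sqrt N\|H\|_{\mathcal A}.$$
We will use the identity $\langle q,\mathcal F\mu\rangle=\sqrt N\operatorname{Re}\int\hat q\,d\mu^*$.

**Lemma 1.** *(a) If $\Psi(H)>0$ for some $H$, then $(G,Z)$ does not solve (2), whatever $G$ is.*

*(b) Suppose that the vectors $(e(jf_k))_{j\in\Omega^c}$, $k\le K$, are linearly independent, and that some $q$ satisfies*
$$q_\Omega=r_\Omega,\qquad\|q_j\|<1\ \ (j\notin\Omega),\qquad\hat q(f_k)=\tau h_k,\qquad\|\hat q(f)\|<\tau\ \ (f\notin T).$$
*Then $(G,Z)$ is the unique solution of (2).*

*Proof.* (a) Let $\mu$ attain $\|H\|_{\mathcal A}$. The pair $(G+t\mu,Z-tH)$ is feasible. For small $t>0$, it changes the objective by at most $-t\lambda\Psi(H)+O(t^2)<0$.

(b) Every feasible pair satisfies
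$$\lambda\langle q,Y\rangle=\tau^{-1}\operatorname{Re}\int\hat q\,d\tilde G^*+\lambda\langle q,\tilde Z\rangle\le\|\tilde G\|_{\rm gTV}+\lambda\|\tilde Z\|_{1,2}.$$
Equality holds for $(G,Z)$. It forces $\tilde G$ to be supported on $T$ and $\tilde Z$ on $\Omega$. Linear independence then gives uniqueness. ∎

**Remark.** Random fault locations are needed in Theorem 2. Suppose instead that $\Omega$ contains all multiples of a fixed integer $d$. For a unit row $v$, the matrix with rows $v\,e(jf)1_{d\mid j}$ has atomic norm at most one. So (2) fails if $N^{-1/2}\|\sum_{d\mid j}r_je(-jf)\|>\tau$ for some $f$. Under (U), these normalized sums converge to independent Gaussian vectors at any finite set of frequencies distinct modulo $1/d$. Failure therefore occurs w.h.p. for every fixed $L$ and $\tau$.

### 4.2. Interpolation

Let $\bar K(f)=\sum_{|j|\le m}c_je(jf)$ be the kernel of [3]. It is the product of three normalized Dirichlet kernels of orders $0.247m$, $0.339m$ and $0.414m$, up to rounding. The sequence $c$ is a convolution of three uniform distributions. Hence
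$$0\le c_j\le C/N,\qquad c_j\ge c\theta^2/N\quad\text{for }|j|\le(1-\theta)m,\ \ C/N\le\theta\le1.\tag{4}$$
The product form also gives $|\bar K(f)|+|\bar K'(f)|/N\le C(1+N|f|)^{-3}$ for $|f|\le1/2$.

Put $\kappa_0=|\bar K''(0)|^{-1/2}\asymp1/N$. Let $B$ have the $2K$ columns $(e(jf_k))_j$ and $(2\pi i\kappa_0j\,e(jf_k))_j$. Set $\Lambda=\operatorname{diag}(c_j)$ and $D=B^*\Lambda B$, and let $d(f)$ be the distance from $f$ to $T$. We quote two facts, valid for separation $2.52/(N-1)$ and $m\ge10^3$.

* **(F1)** $D$ is invertible and $\|D^{-1}\|_{\infty\to\infty}\le C$. See [3, Section 4] and the proof of [2, Lemma G.1].
* **(F2)** Let $\varphi_k$ be the combination of the functions $\bar K(\cdot-f_i)$ and $\bar K'(\cdot-f_i)$ with $\varphi_k(f_i)=1_{k=i}$ and $\varphi_k'(f_i)=0$. For all unimodular numbers $v_k$, we have $|\sum_kv_k\varphi_k(f)|\le1-c\min\{1,N^2d(f)^2\}$. See [3, Proposition 2.3] and its proof.

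Maximizing over the $v_k$ gives
$$\Phi(f):=\sum_k|\varphi_k(f)|\le1-c\min\{1,N^2d(f)^2\}.\tag{5}$$
Define
$$\mathcal B=\{u\in\mathbb C^{N\times L}:\|\hat u\|\le1-\Phi\text{ everywhere}\},\qquad\|H\|_*=\max_{u\in\mathcal B}\langle u,H\rangle.$$
Let $P=BD^{-1}B^*\Lambda$ and $J(u)=\max_k(\|\hat u(f_k)\|+\|\hat u'(f_k)\|/N)$. Let $\bar q$ be the matrix whose polynomial is $\sum_kh_k\varphi_k$.

**Lemma 2.** *(a) The polynomial of $u-P^*u$ and its derivative vanish on $T$. Moreover,*
$$\|\widehat{P^*u}\|\le\frac{CJ(u)}{(1+Nd)^2},\qquad\|P^*u\|^2\le CKJ(u)^2,\qquad\Phi\le\frac C{(1+Nd)^2}.$$

*(b) The entries of $P$ have modulus at most $CK/N$. Its columns have norm at most $C\sqrt{K/N}$.*

*(c) For a $\kappa$-admissible spectrum with $\kappa\le1$, w.h.p. $\max_j\|\bar q_j\|\le C\sqrt{L\kappa}$.*

*(d) Every column $x$ of a matrix $H$ satisfies $\|(I-P)x\|_{\mathcal A}\le C\|H\|_*/\sqrt N$.*

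*Proof.* (a) The matrix $N^{-1/2}B^*u$ lists the values $\hat u(f_k)$ and $\kappa_0\hat u'(f_k)$, and $B^*P^*=B^*$. By (F1), $\widehat{P^*u}$ is a combination of translates of $\bar K$ and $\kappa_0\bar K'$ with coefficients of norm at most $CJ(u)$. Summing the kernel bound over the separated set $T$ gives the first estimate, and integration gives the second. The same summation bounds $|\sum_kv_k\varphi_k|$, and hence $\Phi$.

(b) The entries of $B$ are bounded, and $\|B\|_{\rm op}\le C\sqrt N$ by the large sieve inequality. Since $D$ is Hermitian, (F1) also bounds $D^{-1}$ on $\ell_1$ and $\ell_2$. Now use (4).

(c) We have $\bar q=\sqrt N\Lambda BD^{-1}\binom h0$. Each row is thus a combination of the $h_k$ with deterministic coefficients of modulus at most $C/\sqrt N$. In the first case of Definition 1, use Hoeffding's inequality and a union bound. In the second case, use the triangle inequality.

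(d) Let $u\in\mathbb C^N$ satisfy $\sup|\hat u|\le1$. By (a) and Bernstein's inequality, the polynomial of $u-P^*u$ is bounded by $C\min\{1,N^2d^2\}\le C(1-\Phi)$. Therefore $\langle u,(I-P)x\rangle\le C\|H\|_*$. The supremum of the left side over $u$ is $\sqrt N\|(I-P)x\|_{\mathcal A}$. ∎

We also use a standard consequence of the Efron–Stein inequality. Let $X=\sup_\theta[\phi(\theta)+\sum_j\phi_j(\theta,X_j)]$ with independent $X_j$. If changing $X_j$ changes $\phi_j(\theta,X_j)$ by at most $s_j(\theta)$, then
$$\operatorname{Var}X\le\sup_\theta\sum_js_j(\theta)^2.\tag{6}$$

## 5. Proof of Theorem 1

It suffices to treat (P), uniformly in the moduli. Put $R=\widehat{r_\Omega}$.

Suppose first that $p<1-\tau^2$. The matrix $r_\Omega$ is the image under $\mathcal F$ of the measure $\sqrt NR\,df$, so $\|r_\Omega\|_{\mathcal A}\le\sqrt{|\Omega|}$. Hence $\Psi(r_\Omega)\ge|\Omega|-\tau\sqrt{N|\Omega|}$, which is positive w.h.p.

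Now assume the first condition in (3), and call its right side $e_0$. Define
$$\sigma(y)=(1-\tau/\|y\|)_+\,y,\qquad H=\mathcal F\big(\sqrt N\sigma(R)\,df\big).$$
Then $\|H\|^2\le N\int\|\sigma(R)\|^2\le N$, and
$$\Psi(H)\ge N\int(\|R\|-\tau)\|\sigma(R)\|-\sum_j\xi_j\|H_j\|=N\int\|\sigma(R)\|^2-\sum_j\xi_j\|H_j\|.\tag{7}$$

*The first term.* The law of $R(f)$ does not depend on $f$. Put $e_N=\mathbb E\|\sigma(R(0))\|^2$. The covariance of $R(0)$ is $(1-p)\operatorname{diag}(\theta)$, where $\theta$ is a probability vector. Along any subsequence on which $\theta$ converges, the central limit theorem gives
$$\|R(0)\|^2\Rightarrow(1-p)\sum_l\theta_l\varepsilon_l,$$
where the $\varepsilon_l$ are independent standard exponential variables.

The function $x\mapsto(\sqrt x-\tau)_+^2$ is convex. Its expectation under this limit law is therefore convex and symmetric in $\theta$, and is smallest at $\theta_l=1/L$. The limit law also has no atoms. It follows that
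$$\liminf e_N\ge e_0,\qquad\mathbb P\big(|\,\|R(0)\|-\tau|\le2N^{-1/2}\big)=o(1).\tag{8}$$

*The second term.* Let $R^{(j)}$ be $R$ without its $j$th term, and let $H_j'$ be $H_j$ computed from $R^{(j)}$. Then $\mathbb E\,\xi_j\|H_j\|=p\,\mathbb E\|H_j'\|$.

Let $\mathbb E_j$ denote averaging over $(\xi_j,r_j)$. The increment $R(f)-R^{(j)}(f)$ is symmetric and has norm at most $N^{-1/2}$. The map $\sigma$ is 1-Lipschitz, and its second derivative is at most $C/\tau$ away from the sphere of radius $\tau$. Consequently,
$$\|\mathbb E_j\sigma(R)-\sigma(R^{(j)})\|\le\frac C{\tau N}+N^{-1/2}\,1\{|\,\|R\|-\tau|\le2N^{-1/2}\}.$$
By (8), $\mathbb E\|\mathbb E_jH_j-H_j'\|=o(1)$ uniformly in $j$. The Jensen and Cauchy–Schwarz inequalities now give
$$\mathbb E\sum_j\xi_j\|H_j\|\le p\sum_j\mathbb E\|H_j\|+o(N)\le pN\sqrt{e_N}+o(N).$$

*Conclusion.* Since $e_0>p^2$, (7) and (8) show that $\mathbb E\Psi(H)\ge c'N$ for large $N$, with $c'=c'(L,\tau,p)>0$. Let $X=\max_{\|H'\|\le1}\Psi(H')$. Then $\mathbb EX\ge c'\sqrt N$, while $\operatorname{Var}X\le4$ by (6). Thus $X>0$ w.h.p., and Lemma 1(a) applies. ∎

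## 6. Proof of Theorem 2

We first show that it is enough to satisfy the constraints of Lemma 1(b) in mean square, with the interpolation conditions ignored. We then construct a matrix that does so.

Write $r_j=g_j/\|g_j\|$, where the $g_j\sim\mathcal{CN}(0,\omega I_L/L)$ are independent and $\omega$ is chosen so that $\mathbb E\|g_j\|=1$. Then $\mathbb E[g\mid r,\xi]=r$. Hölder's inequality and $\mathbb E\chi^4=1+1/L$ give $1\le\omega\le1+1/L$.

A *completion* is a random matrix $q$ with $q_\Omega=g_\Omega$.

### 6.1. From an approximate to an exact dual polynomial

**Proposition 1.** *There are absolute constants $\nu,\delta_0>0$ with the following property. Let $0<\delta\le\min\{\delta_0,1/L\}$, $5\delta\le\tau\le1/\delta$ and $p\ge e^{-1/\delta}$. Suppose that, for every large odd $n$, the model with $n$ sensors has a completion satisfying*
$$\mathbb E\int(\|\hat q\|-\tau+4\delta)_+^2+\frac1n\,\mathbb E\sum_{j\notin\Omega}(\|q_j\|-1+\delta)_+^2\le p^2\delta^\nu.\tag{9}$$
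*Then there is $\kappa>0$ such that, for every $\kappa$-admissible spectrum, w.h.p. $(G,Z)$ is the unique solution of (2).*

The proof uses two lemmas, which are proved in Section 8.

**Lemma 3.** *Let $0<\delta\le\delta_0$, $0<t\le1/\delta$ and $0<\eta<1/4$. Suppose that $q_j=0$ for $|j|>m-\lceil\eta N\rceil$. Then there is $u\in(t+\delta)\mathcal B$ with*
$$\|q-u\|^2\le\frac{N}{\eta\,\delta^{C_1}}\Big(\int(\|\hat q\|-t)_+^2+\frac KN\Big),$$
*where $C_1$ is an absolute constant.*

For $A\ge1$, let
$$\mathcal K_A=\{x\in\mathbb C^N:\|x\|_1\le AN,\ \|(I-P)x\|_{\mathcal A}\le\sqrt N\}.$$

**Lemma 4.** *Let $z\in\mathbb C^N$ be random, with $\mathbb P(|\langle z,y\rangle|>s\|y\|)\le2e^{-s^2/2}$ for all $y$ and all $s>0$. If $N$ is large and $t$ exceeds an absolute constant, then*
$$\mathbb E\sup_{x\in\mathcal K_A}\langle z,x\rangle\le CN(A/t)^{1/6}\log t+t\,\mathbb E\|z\|_1+CA\sqrt{NK\log N}.$$

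*Proof of Proposition 1.* Set $\nu=C_1+80$ and $A=1/(p\delta^2)$, so that $\log A\le3/\delta$. We take $\delta_0$ small, and then $\kappa$ small in terms of $\delta$ and $p$. For large $N$, admissibility implies $K\le\kappa N/\log N$. By Lemma 2(b),
$$\|x\|^2\le\|x\|_1\|x\|_\infty\le AN(\sqrt N+CAK)=o(N^2)\qquad(x\in\mathcal K_A).\tag{10}$$

Let $\mathcal W=\{w:w_\Omega=0,\ \max_j\|w_j\|\le1\}$ and $\mathcal C=(\tau-\delta)\mathcal B+(1-\delta)\mathcal W$. The set $\mathcal C$ is compact, convex and symmetric. Its support function is
$$\psi(H)=(\tau-\delta)\|H\|_*+(1-\delta)\|H_{\Omega^c}\|_{1,2}.$$

*Step 1: $g_\Omega$ is close to $\mathcal C$.* Put $\eta_1=\delta^4$, $\eta_2=p^2\delta^\nu$ and $M_i=\lceil\eta_iN\rceil$. We split the sensors into three zones.

On $|j|\le m-M_1$, take the completion from (9) with $n=N-2M_1$, and project its working rows onto the ball of radius $1-\delta$. By Parseval's identity, the resulting matrix satisfies $\mathbb E\int(\|\hat q\|-\tau+4\delta)_+^2\le2p^2\delta^\nu$. Normalizing by $N$ in place of $n$ only decreases this quantity. Lemma 3 approximates the matrix by an element of $(\tau-3\delta)\mathcal B$, with mean squared error at most $2Np^2\delta^{76}+o(N)$.

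On $m-M_1<|j|\le m-M_2$, take the rows of $g_\Omega$. Given $\xi$, their polynomial is Gaussian at each frequency, with total variance at most $5\delta^4$. Its mean squared excess over the level $\delta$ is at most $Ce^{-c/\delta^2}$. Apply Lemma 3 with $t=\delta$ and $\eta=\eta_2$. Since $p\ge e^{-1/\delta}$, we obtain an element of $2\delta\mathcal B$ with mean squared error at most $Np^2\delta^{76}+o(N)$.

The remaining rows of $g_\Omega$ have expected energy at most $5\eta_2N$.

Let $v=g_\Omega-\operatorname{Proj}_{\mathcal C}(g_\Omega)$. Adding the three errors gives, for large $N$,
$$\mathbb E\|v\|^2\le Np^2\delta^{72}.\tag{11}$$

*Step 2: the residual is small on $\mathcal K_A$.* Given $\xi$, the map $g\mapsto v$ is odd and 1-Lipschitz. By Gaussian concentration, every column of $v$ satisfies the hypothesis of Lemma 4. By (11), its expected $\ell_1$ norm is at most $Np\delta^{36}$. Define
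$$S(y)=\sup\{\langle y_\Omega,H\rangle-\psi(H):\text{ all columns of }H\text{ lie in }\mathcal K_A\}.$$
We have $\langle g_\Omega,H\rangle-\psi(H)\le\langle v,H\rangle$. Lemma 4 with $t=A\delta^{-30}$ therefore gives
$$\mathbb ES(g)\le LN(C\delta^4+CA\sqrt\kappa)\le C\delta^3N.$$
The function $S$ is convex, so $\mathbb ES(r)\le\mathbb ES(g)$. By (6) and (10), $\operatorname{Var}S(r)=o(N^2)$. Hence, w.h.p.,
$$S(r)\le\delta^2N.\tag{12}$$

*Step 3: the working sensors control the $\ell_1$ norm.* Let
$$X=\sup_{x\in\mathcal K_A}\sum_j(p-\xi_j)\big(|\operatorname{Re}x_j|+|\operatorname{Im}x_j|\big).$$
Symmetrization and contraction give $\mathbb EX\le4\,\mathbb E\sup_{\mathcal K_A}\langle z,x\rangle$, where $z_j=\pm\xi_j$ with independent random signs. Lemma 4 with $t=A/32$ yields
$$\mathbb EX\le CN/\delta+pAN/8+CA\sqrt\kappa N\le pAN/4,$$
because $pA=\delta^{-2}$. By (6) and (10), w.h.p. $X\le pAN/2$.

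On this event, every $x\in\mathcal K_A$ with $\|x\|_1=AN$ has $\|x_{\Omega^c}\|_1\ge pAN/(2\sqrt2)\ge N$. Scaling gives the implication
$$\|(I-P)x\|_{\mathcal A}\le\sqrt N\ \text{ and }\ \|x_{\Omega^c}\|_1<N\quad\Longrightarrow\quad x\in\mathcal K_A.\tag{13}$$
Since $\mathcal K_A$ is bounded, no nonzero vector in the range of $B$ vanishes on $\Omega^c$. The matrix $B$ is injective by (F1). This proves the linear independence required in Lemma 1(b).

*Step 4: the exact certificate.* Put $\mathcal N(H)=\|H\|_*+\|H_{\Omega^c}\|_{1,2}$. By Lemma 2(d) and (13), all columns of $H$ lie in $\mathcal K_A$ whenever $\mathcal N(H)\le c_1N$, for an absolute constant $c_1>0$. In particular, $\mathcal N$ is a norm. If $\mathcal N(H)=c_1N$, then (12) and Lemma 2(c) give
$$\langle r_\Omega-\tau\bar q,H\rangle-\psi(H)\le\delta^2N+C\tau\sqrt{L\kappa}\,LAN\le\tfrac\delta2\,\mathcal N(H).$$
By homogeneity, the outer inequality holds for every $H$. Comparing support functions, we get
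$$r_\Omega-\tau\bar q=u+w,\qquad u\in(\tau-\tfrac\delta2)\mathcal B,\quad w\in(1-\tfrac\delta2)\mathcal W.$$

Set $q=r_\Omega-w=\tau\bar q+u$. The first expression gives the conditions on the rows. The second gives $\hat q(f_k)=\tau h_k$, since $\Phi(f_k)=1$. It also gives
$$\|\hat q\|\le\tau\Phi+(\tau-\delta/2)(1-\Phi),$$
which is less than $\tau$ outside $T$ by (5). Lemma 1(b) completes the proof. ∎

### 6.2. Construction for $\lambda=1/\sqrt N$

**Proposition 2.** *For all sufficiently large $L$ and then all large $n$, there is a completion satisfying (9) with $\tau=1$, $p=L^{-1/2}$ and $\delta=1/L$.*

*Proof.* Relabel the sensors as $1,\dots,n$. Write $g_{jl}=\sqrt{\omega/L}\,x^l_j$, where the columns $x^l$ are independent standard complex Gaussian vectors. Their autocorrelations are
$$\rho^l_k=\sum_{j-i=k}x^l_j\overline{x^l_i}.$$
For $k\ne0$ these are centered and orthogonal, with $\mathbb E|\rho_k^l|^2=n-|k|$.

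Put $\eta=\sqrt p$, and call a lag $k$ *active* if $0<|k|\le(1-\eta)n$. With $\pi_j=j(n+1-j)$, define
$$b_{ji}=\frac{\pi_j}{2(\pi_1+\dots+\pi_{n-|j-i|})}\quad\text{if }j-i\text{ is active},\qquad b_{ji}=0\quad\text{otherwise}.$$
At a working sensor we put $q_j=\sqrt\omega\,y_j$, where
$$y_{jl}=-\frac1L\sum_{l'\ne l}\sum_ib_{ji}\,\rho^{l'}_{j-i}\,x^l_i.\tag{14}$$
The weights $b_{ji}$ distribute the cancellation of each lag over the array so that no sensor is overloaded. The next two lemmas, proved in Section 8, quantify this.

**Lemma 5.** *For active $k$, $\sum_{j-i=k}b_{ji}=1/2$. Moreover $b_{ji}\le3/(n-|j-i|)$ and, uniformly in $j$,*
$$E_j:=\sum_ib_{ji}^2(n-|j-i|)\le\tfrac{13}{16}+o(1).$$

**Lemma 6.** *For fixed $z\in\mathbb R^n$, put $t^l_i=\sum_jz_jb_{ji}\rho^l_{j-i}$, and let $\Sigma$ be the covariance matrix of $t^l$. Then*
$$\Big\|\sum_jz_jy_j\Big\|^2=(1-1/L)\operatorname{tr}\Sigma+\mathrm{err},\qquad(\mathbb E\,\mathrm{err}^2)^{1/2}\le C\big(L^{-1/2}\operatorname{tr}\Sigma+\|\Sigma\|\big).$$

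By orthogonality of the autocorrelations,
$$\Sigma_{ii'}=\sum_k(n-|k|)\,z_{i+k}z_{i'+k}\,b_{i+k,i}\,b_{i'+k,i'},\qquad\operatorname{tr}\Sigma=\sum_jz_j^2E_j.\tag{15}$$

McDiarmid's inequality and a union bound show that, w.h.p. and uniformly in $k$,
$$\sum_j\xi_j=(p+o(1))n,\qquad\sum_j\xi_j\xi_{j+k}\le2p^2n\quad(k\ne0),$$
$$\beta_k:=\sum_{j-i=k}\xi_j(1-\xi_i)b_{ji}=\tfrac12p(1-p)+o(1)\quad(k\text{ active}).$$
If these relations fail, we use $q=g_\Omega$ instead of (14), which contributes $o(1)$ to (9). From now on we fix $\xi$ satisfying them. The symbol $O_2(a)$ denotes a random variable of $L^2$ norm at most $Ca$.

*The working rows.* Take $z$ to be the $j$th coordinate vector. By (15), $\Sigma$ is diagonal with entries at most $9/(\eta n)$, so $\|\Sigma\|=o(1)$. For large $L$, Lemmas 5 and 6 give
$$\|q_j\|^2\le\tfrac78+O_2(p).\tag{16}$$

*The polynomial.* Replacing every $x_j^l$ by $e(jf)x_j^l$ preserves the Gaussian law and multiplies $y_j$ by $e(jf)$. So $\hat q(f)$ has the same law for all $f$, and it suffices to consider $f=0$. Write $\hat q(0)=\sqrt\omega(R+X)$, where
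$$R_l=\frac{\gamma_l}{\sqrt L},\qquad\gamma_l=n^{-1/2}\sum_j(1-\xi_j)x^l_j,\qquad X=n^{-1/2}\sum_j\xi_jy_j.$$

Take $z=\xi/\sqrt n$ in Lemma 6. By (15), the off-diagonal entries of $\Sigma$ are at most $18p^2/(\eta n)$, and the diagonal entries are at most $9/(\eta n)$. Hence $\|\Sigma\|\le18p^{3/2}+o(1)$. Since $\operatorname{tr}\Sigma\le\frac{13}{16}p+o(1)$,
$$\|X\|^2\le\tfrac{13}{16}p+O_2(p^{3/2}).\tag{17}$$

With the notation $a\cdot b=\sum_ia_ib_i$, the cross term is
$$2\langle X,R\rangle=-2L^{-3/2}\operatorname{Re}\sum_{l'\ne l}(t^{l'}\cdot x^l)\overline{\gamma_l}.$$
Averaging a summand over $x^l$ gives $n^{-1}\sum_k\beta_k\rho_k^{l'}$. After this average is subtracted, the summand has mean zero in each of its two columns separately. Its second moment is at most $2\operatorname{tr}\Sigma$. Such terms are orthogonal for different sets $\{l,l'\}$, so together they contribute $O_2(L^{-1/2}\sqrt p)=O_2(p^{3/2})$.

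Using $\rho_{-k}=\overline{\rho_k}$, we obtain
$$\|R\|^2+2\langle X,R\rangle=\frac1{nL}\sum_l\sum_{j,i}M_{ji}x^l_j\overline{x^l_i}+O_2(p^{3/2}),$$
where
$$M_{ji}=(1-\xi_j)(1-\xi_i)-\theta_{j-i},\qquad\theta_k=\frac{L-1}{\sqrt L}(\beta_k+\beta_{-k}).$$

For active lags, $\theta_k=(1-1/L)(1-p)+o(1)$, and for other lags $\theta_k=0$. Thus $|M_{ji}|\le3p$ unless one of the two sensors works or the lag is inactive. These exceptions make up a fraction at most $2p+\eta^2+o(1)$ of all pairs, and their entries are bounded. Therefore $\|M\|^2\le Cpn^2$.

The quadratic form has mean $|\Omega|/n$ and variance $\|M\|^2/(n^2L)\le Cp^3$. Together with (17) and $\omega\le1+p^2$, this gives, for large $L$,
$$\|\hat q(0)\|^2\le1-\tfrac p6+O_2(p^{3/2}).\tag{18}$$

*The tails.* The error terms in (16) and (18) are polynomials of degree at most six in Gaussian variables. By hypercontractivity, their $L^k$ norms are at most $C_k$ times their $L^2$ norms. We use $(\sqrt a-\sqrt b)_+^2\le(a-b)_+$, together with $(1-4\delta)^2\ge1-p/12$ and $(1-\delta)^2\ge15/16$.

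Since $\mathbb E(V-a)_+\le a^{1-k}\mathbb E|V|^k$ for $a>0$, the left side of (9) is at most $C_k'p^{k/2}+o(1)$ for every $k\ge2$. The right side equals $p^{2\nu+2}$. Fix $k>4\nu+4$ and take $L$ large. ∎

### 6.3. The three regimes

*Failure.* Condition (3) is preserved when $p$ decreases. The case $\tau<1$ is immediate from (3). In the other two cases it suffices to check $p=p_-$.

Let $\tau=1$ and $p=1/(4\sqrt L)$. As $L\to\infty$, the variable $\sqrt L(\sqrt{1-p}\,\chi-1)$ converges in law to $(V-1/4)/2$, where $V$ is standard normal. By Fatou's lemma and the convexity of $a\mapsto\mathbb E(V-a)_+^2$,
$$\liminf L\,\mathbb E(\sqrt{1-p}\,\chi-1)_+^2\ge\frac14\Big(\frac12-\frac1{2\sqrt{2\pi}}\Big)>\frac1{16}=Lp^2.$$

Let $\tau>1$. By Stirling's formula, the density of $\chi^2$ at $t$ is at least $c\sqrt L\,e^{-LI(t)}/t$. Integrate over $[\tau^2+1/L,\tau^2+2/L]$. Since $Lp_-\to0$, the expectation in (3) is at least $c_\tau L^{-5/2}e^{-LI(\tau^2)}$. This exceeds $p_-^2$ for large $L$.

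*Success.* Deleting outlier rows preserves exact recovery, as in [2, Lemma 2.3]. Indeed, let $Z'$ be $Z$ with some rows set to zero, and let $(\tilde G,\tilde Z)$ solve (2) for the data $\mathcal FG+Z'$. Then $(\tilde G,\tilde Z+Z-Z')$ is feasible for the original data and costs no more than $(G,Z)$. Uniqueness forces $(\tilde G,\tilde Z)=(G,Z')$. By coupling, it suffices to treat $p=p_+$.

For $\tau=1$, combine Propositions 1 and 2. For the other cases, apply Proposition 1 to $q=g_\Omega$. Given $\xi$, the norm $\|\hat q(f)\|$ is distributed as $\sqrt{\omega|\Omega|/n}\,\chi$. Chernoff's bound gives
$$\mathbb E(\chi^2-t)_+\le\int_t^\infty e^{-LI(s)}\,ds\qquad(t\ge1).$$

For $\tau>1$, take $\delta=L^{-2}$ and $t=(\tau-4\delta)^2/\omega=\tau^2-O_\tau(1/L)$. The left side of (9) is at most $\omega\,\mathbb E(\chi^2-t)_+\le C_\tau e^{-LI(\tau^2)}$. So $p=L^{\nu+1}e^{-LI(\tau^2)/2}$ suffices for large $L$.

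For $\tau<1$, take $\delta=1/L$. For large $L$,
$$t=\frac{(\tau-4\delta)^2}{\omega(1-p_+)}\ge1+\frac C2\sqrt{\frac{\log L}L}.$$
We have $I(s)\ge(s-1)^2/4$ on $[1,2]$, and $I$ grows at least linearly afterwards. The left side of (9) is therefore $O(L^{-C^2/16})+o(1)$. This suffices when $C^2>16\nu$.

In each case the remaining hypotheses of Proposition 1 hold for $L\ge L_0(\tau)$. ∎

## 7. Conclusion and Future Work

For independent faults with uniformly random directions, large fixed $L$ and $N\to\infty$, the program of [1] needs a fraction of working sensors between $1/(4\sqrt L)$ and $1/\sqrt L$. Its weight $1/\sqrt N$ separates two other regimes. Any fixed relative decrease of the weight makes the required fraction exponentially small in $L$. Any fixed relative increase keeps it bounded away from zero.

We have not determined the best constant between $1/4$ and $1$, or the threshold for small $L$. The best dependence of $\kappa$ on $L$ and $\tau$ is also open. It would show how many spectral lines are lost by lowering the weight. Dense noise is not covered by the present analysis.

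## 8. Proofs

### 8.1. Proof of Lemma 3

Put $F=\hat q$, $\gamma^2=\int(\|F\|-t)_+^2$, $M=\lceil\eta N\rceil$ and $\alpha=\delta^{20}$. We multiply $F$ by a window of degree at most $M$ that is small near $T$ and near the peaks of $F$.

*Locating the peaks.* Let $\mathcal D_k$ be the unnormalized Dirichlet kernel of order $k$. For $k=\lceil m/\alpha^2\rceil$, put $\mathcal V=\mathcal D_k\mathcal D_{k+m}/(2k+1)$. Its Fourier coefficients lie in $[0,1]$ and equal one on $[-m,m]$. Its degree is at most $CN/\alpha^2$, and $\int|\mathcal V|\le1+\alpha^2$ by Cauchy–Schwarz.

Set $U=\mathcal V*\big((1-t/\|F\|)_+F\big)$. Since $F=\mathcal V*F$,
$$\|F\|\le t+\alpha+\|U\|,\qquad\int\|U\|^2\le\gamma^2.$$
Partition the circle into $N$ equal arcs, and let $U_i$ be the maximum of $\|U\|$ on arc $i$. Then
$$\sum_iU_i^2\le N\int\|U\|^2+2\int\|U\|\,\|U'\|\le CN\gamma^2/\alpha^2.$$
Call arc $i$ *bad* if $U_i>\alpha$ or if it meets $\{d\le1/(\alpha N)\}$. Both the number of bad arcs and the sum of their $U_i$ are at most $C(N\gamma^2+K)/\alpha^4$.

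*The window.* Enlarge each bad arc on both sides by $(t+\alpha+U_i)/(\alpha M)$, and call the union $\mathcal E$. Its measure satisfies
$$|\mathcal E|\le\delta^{-C}\eta^{-1}(\gamma^2+K/N).$$
Let $W$ be the convolution of $1_{\mathcal E^c}$ with the Fejér kernel of degree $M-1$. Then $0\le W\le1$ and $\int(1-W)=|\mathcal E|$.

This kernel has mass at most $1/(2Mx)$ outside $[-x,x]$. So $\|WF\|\le\alpha$ on the bad arcs, and $\|WF\|\le t+2\alpha$ everywhere. The product has degree at most $m$, so it equals $\hat u_0$ for some $u_0\in\mathbb C^{N\times L}$. Moreover,
$$\|q-u_0\|^2\le N(2t^2|\mathcal E|+2\gamma^2).$$

*Vanishing on $T$.* Bernstein's inequality gives $\|\hat u_0''\|\le CN^2/\delta$. A difference quotient with step $\delta^{10}/N$ then shows that $J(u_0)\le C\delta^9$.

Put $u=u_0-P^*u_0$. By Lemma 2(a), $\|u-u_0\|^2\le K$, which gives the claimed distance. Also $\|\hat u\|\le t+C\delta^9$ everywhere, and $\|\hat u\|\le C\delta^9$ where $d\le1/(\alpha N)$.

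It remains to check that $\|\hat u\|\le(t+\delta)(1-\Phi)$. Where $d\ge1/(\alpha N)$, this follows from $\Phi\le C\alpha^2$.

Where $d\le1/N$, use a second difference with step $\delta^3/N$ and the bound $\|\hat u'''\|\le CN^3/\delta$. This gives $\|\hat u''\|\le C\delta^2N^2$. Since $\hat u$ and $\hat u'$ vanish on $T$, we get
$$\|\hat u\|\le C\delta^2\min\{1,N^2d^2\}\qquad\text{on }\{d\le1/(\alpha N)\}.$$
By (5), this is at most $\delta(1-\Phi)$. ∎

### 8.2. Proof of Lemma 4

We have $\langle z,Px\rangle\le AN\|P^*z\|_\infty$. Lemma 2(b) and the subgaussian maximal inequality give $\mathbb E\|P^*z\|_\infty\le C\sqrt{K\log N/N}$. This accounts for the last term. It remains to bound the supremum over $\mathcal Y=(I-P)\mathcal K_A$.

*Nets.* We use the following case of [16, Corollary 5]. Let $\mathcal X\subset[-1,1]^n$ and $1\le k\le n$. Then every point of $\operatorname{conv}\mathcal X$ is within $\ell_\infty$ distance $C\sqrt{\log(2n/k)/k}$ of an average of $k$ points of $\mathcal X$, with repetitions allowed.

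Let $\mathcal X\subset\mathbb C^N=\mathbb R^{2N}$ consist of the $16N$ vectors $\zeta\,(e(ja/(4N)))_j$, where $\zeta^4=1$ and $0\le a<4N$ is an integer. Bernstein's inequality and a comparison of support functions show that $\mathcal Y\subset3\sqrt N\operatorname{conv}\mathcal X$.

For $t\le s<\sqrt N$, apply the cited result with $k=\lceil CNs^{-2}\log s\rceil$. This is at most $N$ when $t$ is large enough. There are at most $(17eN/k)^k$ possible averages. Thus $\mathcal Y$ contains an $s$-net for $\ell_\infty$ whose cardinality has logarithm at most
$$CNs^{-2}\log^2s.\tag{19}$$
For $s\ge\sqrt N$, the set $\{0\}$ is an $s$-net.

*Euclidean size of the increments.* Let $y$ be a difference of two points of $\mathcal Y$, with $\|y\|_\infty\le3s$ and $s<\sqrt N$. Write $y=(I-P)x$ with $\|x\|_1\le2AN$. Since $B^*\Lambda y=0$,
$$\sum_jc_j|y_j|^2=\sum_jc_jx_j\overline{y_j}\le CAs.$$
Put $\theta=(A/s)^{1/3}\ge N^{-1/6}$. Use (4) on $|j|\le(1-\theta)m$, and the $\ell_\infty$ bound on the other indices. This gives
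$$\|y\|^2\le CNAs/\theta^2+C\theta Ns^2\le CNs^2(A/s)^{1/3}.\tag{20}$$
For $\theta>1$ the final bound is trivial.

*Chaining.* Approximate each $y\in\mathcal Y$ by points of the nets at the scales $s=2^it$, $i\ge0$, stopping at the first scale that is at least $\sqrt N$. The error at the finest scale contributes at most $t\,\mathbb E\|z\|_1$.

By (19), (20) and the subgaussian maximal inequality, the links between the scales $s$ and $2s$ contribute at most $CN(A/s)^{1/6}\log s$. The sum over all scales is at most $CN(A/t)^{1/6}\log t$. ∎

### 8.3. Proof of Lemma 5

Fix an active lag $k$ and put $n'=n-|k|$. The indices $j$ with $j-i=k$ for some $i$ are the first or the last $n'$ indices. The symmetry of $\pi$ gives the first claim. For these indices $\pi_j\le nn'$, while
$$\pi_1+\dots+\pi_{n'}=\frac{n'(n'+1)(3n+2-2n')}6\ge\frac{nn'^2}6.$$
This gives the second claim.

Put $x=j/(n+1)$ and $y=x(1-x)$. The sum $E_j$ is a Riemann sum in the variable $u=n'/n\ge\eta$, where the integrand is bounded and Lipschitz. Extending the range of integration gives, uniformly in $j$,
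$$E_j\le y^2\Big(\int_x^1+\int_{1-x}^1\Big)\frac{9\,du}{u^3(3-2u)^2}+o(1).$$
On $[0,1]$ we have $9/(3-2u)^2\le1+2u+6u^3$. Indeed,
$$(1+2u+6u^3)(3-2u)^2-9=2u(1-u)(3-7u+24u^2-12u^3),$$
and the last factor is at least $3-7u+12u^2>0$.

The two integrals of $u^{-3}+2u^{-2}+6$ add up to $1/(2y^2)+1/y+1$. Since $y\le1/4$,
$$E_j\le\tfrac12+y+y^2+o(1)\le\tfrac{13}{16}+o(1).\qquad∎$$

### 8.4. Proof of Lemma 6

By (14),
$$\Big\|\sum_jz_jy_j\Big\|^2=\frac1{L^2}\sum_l\sum_{l',l''\ne l}(t^{l'}\cdot x^l)\overline{(t^{l''}\cdot x^l)}.$$
Write each summand as $t^{l'}\cdot\overline{t^{l''}}+Y_{ll'l''}$, so that $Y_{ll'l''}$ has mean zero in $x^l$. By hypercontractivity, $Y_{ll'l''}$ and $\|t^l\|^2$ have $L^2$ norm at most $C\operatorname{tr}\Sigma$.

If $l'\ne l''$, then $Y_{ll'l''}$ has mean zero in each of its three columns separately. Terms with different index sets are therefore orthogonal. If $l'=l''$ is fixed, the terms are orthogonal in $l$. In total, the $Y$ terms contribute at most $CL^{-2}L^{3/2}\operatorname{tr}\Sigma$ in $L^2$.

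The remaining terms equal
$$\frac{L-1}{L^2}\sum_l\|t^l\|^2+\frac{L-2}{L^2}\sum_{l'\ne l''}t^{l'}\cdot\overline{t^{l''}}.$$
The first part has mean $(1-1/L)\operatorname{tr}\Sigma$ and standard deviation at most $CL^{-1/2}\operatorname{tr}\Sigma$. In the second part, each term has second moment $\|\Sigma\|^2$, and terms with different sets $\{l',l''\}$ are orthogonal. Its $L^2$ norm is thus at most $C\|\Sigma\|$. ∎
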